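# Near-Optimal Similarity-Transfer Codes from an Optimal Number of Sampled Rows

Claude

*Autonomous unpublished manuscript*

Asymmetric deep hashing repeatedly fits $t$ binary codes of length $c$ to their similarities with a large image collection. For this subproblem, Deep Uncoupled Discrete Hashing (DUDH) reads the entire collection and guarantees $2c$ times the optimal loss, plus an additive term. In this article, we show that $O(\varepsilon^{-2}\log(2/\delta))$ randomly sampled rows of the input suffice to find codes within a factor $1+\varepsilon$ of the optimum with probability $1-\delta$. There is no additive term and no assumption on the data. The sample size is independent of the collection size, the code length, and the number of codes. For fixed $\varepsilon$ and $\delta$, the running time is $O(tc)$, the size of the output, with an exponential dependence on $1/\varepsilon$. For small $\varepsilon,\delta$ and sufficiently large databases, we prove that the number of rows is optimal up to a constant factor, even among adaptive algorithms. In the same regime with $\delta$ fixed, the optimal number of matrix entries to read is $\Theta((c+t)/\varepsilon^2)$.

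CCS Concepts: • **Theory of computation** → **Approximation algorithms analysis**; • **Information systems** → **Image search**

Additional Key Words and Phrases: Discrete hashing, sublinear algorithms, Hamming centroid

## 1 INTRODUCTION

Binary codes make it possible to store and search very large image collections. Supervised hashing learns such codes by matching their inner products to semantic similarities, which leads to least-squares problems with binary variables. These problems are hard to solve exactly, and their size grows with the database.

DUDH, proposed by Wu, Dai, Li, and Wang [17], reduces the training cost by linking $n$ database images and $m$ query images through $t$ similarity-transfer images. Its $W$-step updates the codes of these $t$ images by minimizing

$$
J_2(W)=\|VW^T-c\widetilde S\|_F^2+\lambda\|PW^T-c\widehat S\|_F^2,\qquad W\in\{-1,+1\}^{t\times c}. \tag{1}
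$$

Let $J^*$ be the minimum. Theorem 3.1 of [17] states that a minimizer $W_1^*$ of an $L_1$ surrogate satisfies

$$
J_2(W_1^*)\le 2cJ^*+\left(\tfrac12c+8c^2\right)\lambda mt. \tag{2}
$$

The corresponding update is a sign formula that costs $O(ntc)$. Thus the error bound grows with the code length, and the cost is still tied to the database.

We remove both dependences. Our approach is to solve Equation (1) accurately on a small random sample of its rows. The difficulty is that a sample of size independent of $c$ has to choose among $2^c$ codes, while a few rare rows may carry most of the loss. Our contributions are the following:

- We prove that minimizing over $s$ sampled rows gives expected loss at most $(1+840/\sqrt s)J^*$ on every instance (Theorem 3.1).
- We obtain $J_2(W)\le(1+\varepsilon)J^*$ with probability $1-\delta$ from $O(\varepsilon^{-2}\log(2/\delta))$ rows, in time independent of $n$ and $m$ (Theorem 3.3).
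- For small $\varepsilon,\delta$ and sufficiently large $n$, we prove a matching lower bound on the number of rows. For fixed $\delta$, we also prove a matching lower bound on the number of entries. Both hold for every $c$ and $t$ (Theorem 4.1).

Section 2 reviews earlier work. Section 3 presents the method and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendix.

## 2 RELATED WORKS

**Methods that read all the data.** An $L_1$ surrogate with a sign solution was used earlier in COSDISH [9]. When all input rows are binary, the problem of finding one code is a weighted 2-norm Hamming centroid problem. Chen, Hermelin, and Sorge [2] proved that problem NP-hard and gave a factor 2 for the norm, hence 4 for the squared loss. Hastings [6, Theorem 3] showed that the coordinate-wise median has factor 2 for the sum of squared $\ell_1$ distances. El Ghazi et al. [5] gave an approximation scheme for Hamming $k$-median and remarked that their framework extends to every constant power of the distance. Their algorithm processes every input point. Our contribution concerns how little of the input a $(1+\varepsilon)$-approximation needs.

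**Methods that sample the data.** For squared Euclidean distance, the mean of $s$ samples has expected ratio $1+1/s$ [7]. For unsquared $\ell_1$ distance, $\widetilde O(\varepsilon^{-2})$ uniform samples suffice [4]; see also [1]. Neither result covers squared $\ell_1$ distance, which does not separate over coordinates.

The closest work concerns Euclidean power means, since squared Hamming distance is the fourth power of Euclidean distance. Following Cohen-Addad, Saulpic, and Schwiegelshohn [3], Woodruff and Yasuda [16] showed that $\widetilde\Theta(\varepsilon^{-3})$ samples are necessary and sufficient for fourth powers with arbitrary real points and centers. We find that the binary problem has the smaller complexity $\Theta(\varepsilon^{-2})$, without logarithmic factors. General row-sampling bounds for least squares, also discussed in [16], grow at least linearly with the number of variables.

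**Techniques.** We borrow the comparison of loss differences and the separate treatment of far points from [12, 16]. Absorbing fluctuations into a negative excess-loss term is the idea of offset processes [10]. We also use Frank–Wolfe iterations [8], rounding by conditional expectations [13], median-of-means comparisons [11], and standard testing arguments [15]. The main new ingredient is a deletion inequality (Lemma A.2), which we combine with a weighted second-moment estimate to eliminate the dependence on $c$.

## 3 DISCRETE CODE LEARNING FROM SAMPLED ROWS

### 3.1 Problem Definition

An instance consists of $\lambda\ge0$ and arbitrary matrices

$$
V\in\{\pm1\}^{n\times c},\quad P\in[-1,1]^{m\times c},\quad \widetilde S\in\{\pm1\}^{n\times t},\quad \widehat S\in\{\pm1\}^{m\times t}.
$$

Let $b_1,\dots,b_{n+m}$ be the rows of $V$ followed by those of $P$, and let $S$ be $\widetilde S$ stacked above $\widehat S$. *Row $i$* of the instance consists of the $c+t$ entries $(b_i,S_{i1},\dots,S_{it})$. We write $w_j$ for the $j$th row of $W$, and fix a minimizer $W^*$ of $J_2$.

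Put $N=n+\lambda m$. The distribution $\pi$ gives probability $1/N$ to each database row and $\lambda/N$ to each query row. It can be sampled without looking at the data. Drawing an index, reading an entry, and performing an arithmetic operation each have unit cost.

### 3.2 Framework Overview

The method has three parts. *Sampling* replaces $J_2$ by a loss on a few rows. *Solving* finds nearly optimal codes for that loss. *Selection* compares the results of independent repetitions on fresh rows.

All three parts use the following reformulation. Let $x_{ij}=(\mathbf 1+S_{ij}b_i)/2\in[0,1]^c$ and $z_j=(\mathbf 1+w_j)/2\in\{0,1\}^c$. Since $w_j$ is binary,

$$
|b_iw_j^T-cS_{ij}|=c-S_{ij}b_iw_j^T=2\|x_{ij}-z_j\|_1 .
$$

Therefore,

$$
J_2(W)=4N\sum_{j=1}^tF_j(z_j),\qquad F_j(z)=\mathbb E_{i\sim\pi}\|x_{ij}-z\|_1^2. \tag{3}
$$

The $t$ codes can thus be optimized separately, although they will share one sample.

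### 3.3 Sampled Hashing Loss

Let $I$ be a list of $s$ independent draws from $\pi$, and define

$$
J_I(W)=\frac Ns\sum_{i\in I}\sum_{j=1}^t(b_iw_j^T-cS_{ij})^2. \tag{4}
$$

This can be a poor estimate of $J_2(W)$, because the sample may miss every row with a large residual. Nevertheless, it identifies good codes.

**Theorem 3.1.** *For every instance and every $s\ge1$,*

$$
\mathbb E\max_W\Big\{J_2(W)-J^*-2\big[J_I(W)-J_I(W^*)\big]\Big\}\le\frac{840}{\sqrt s}\,J^*. \tag{5}
$$

*Consequently, if $\eta\ge0$ and $W_I$ satisfies $J_I(W_I)\le(1+\eta)\min_WJ_I(W)$, then*

$$
\mathbb E\,J_2(W_I)\le\Big(1+2\eta+\frac{840}{\sqrt s}\Big)J^*. \tag{6}
$$

The proof is in Appendix A.

### 3.4 Optimization

*3.4.1 Solving step.* For each code, we start from the majority vote on the sample. If its loss is large, we round a convex relaxation. If its loss is small, the deletion inequality leaves a short list of possible minimizers, which we enumerate.

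**Proposition 3.2.** *Let $0<\eta\le1$. Given a distribution on $s$ points of $[0,1]^c$, a deterministic algorithm minimizes $\mathbb E\|x-z\|_1^2$ over $z\in\{0,1\}^c$ within a factor $1+\eta$, in time $O(sc/\eta)+s2^{O(1/\eta)}$.*

*3.4.2 Selection step.* Since a small sample cannot estimate the losses themselves to relative accuracy, we compare candidates through loss differences. Algorithm 1 gives the whole procedure.

> **ALGORITHM 1: The sampled $W$-step**
>
> **Input:** access to an instance; $\varepsilon,\delta\in(0,1)$.
> **Output:** codes $W\in\{\pm1\}^{t\times c}$.
>
> 1. Set $\eta=\varepsilon/16$, $s=\lceil(6720/\varepsilon)^2\rceil$, $s'=\lceil16/\eta^2\rceil$, and $q=\lceil\log_2(2/\delta)\rceil$. Let $q'$ be the least odd integer with $q'\ge8\ln(2q^2/\delta)$.
> 2. For $a=1,\dots,q$, draw a fresh sample of $s$ rows from $\pi$. Apply Proposition 3.2 on this sample to each of the $t$ codes, obtaining $W_a$.
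> 3. Draw fresh samples $I_1,\dots,I_{q'}$ of $s'$ rows each. For all $a,b\le q$, let $D_{ab}$ be the median over $h$ of $J_{I_h}(W_a)-J_{I_h}(W_b)$.
> 4. Return a candidate $W_a$ that minimizes $\max_bD_{ab}$.

**Theorem 3.3.** *For every instance and all $\varepsilon,\delta\in(0,1)$, the output of Algorithm 1 satisfies*

$$
J_2(W)\le(1+\varepsilon)J^*
$$

*with probability at least $1-\delta$. The algorithm reads $O(\varepsilon^{-2}\log(2/\delta))$ rows, chosen nonadaptively, and runs in time*

$$
O\Big(t\big(c\varepsilon^{-3}+2^{O(1/\varepsilon)}\big)\log^3(2/\delta)\Big).
$$

Proposition 3.2 and Theorem 3.3 are proved in Appendix B.

### 3.5 Analysis on Approximation Error and Computational Complexity

Table 1 compares the guarantees, taking $m\le n$ as in [17].

**Table 1. Comparison of Guarantees for the $W$-step**

| Method | Loss bound | Rows read | Time |
|---|---|---|---|
| DUDH [17] | $2cJ^*+(\frac c2+8c^2)\lambda mt$ | all | $O(ntc)$ |
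| Majority vote, binary rows [6] | $2J^*$ | all | $O(ntc)$ |
| Algorithm 1, probability $0.99$ | $(1+\varepsilon)J^*$ | $O(\varepsilon^{-2})$ | $O(tc\varepsilon^{-3})+t2^{O(1/\varepsilon)}$ |

No analysis of the sign formula could give a factor below 2. Take $\lambda=0$, $t=1$, and $\widetilde S=\mathbf 1$, so that the formula is the majority vote. Let $V$ have $2a+1$ rows $(1,-1,-1)$ and $a$ rows each of $(-1,1,-1)$ and $(-1,-1,1)$. The majority vote has loss $32a$, whereas $(-1,-1,-1)$ has loss $16a+4$.

The running time cannot be made polynomial in both $1/\varepsilon$ and the input size unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, the case $\lambda=0$, $t=1$ is NP-hard [2], and its losses are integers of size at most $4nc^2$.

Theorem 3.1 also gives a guarantee for the random choice of the similarity-transfer set. Fix codes $U\in\{\pm1\}^{n\times c}$ and a full similarity matrix $\Sigma\in\{\pm1\}^{n\times n}$. Let $\Phi$ consist of $t$ independent uniform indices, and let the binary matrix $V$ minimize the database-transfer loss $\|VU_\Phi^T-c\Sigma_{*\Phi}\|_F^2$. Equation (6), applied to the transposed problem, gives

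$$
\mathbb E\|VU^T-c\Sigma\|_F^2\le\Big(1+\frac{840}{\sqrt t}\Big)\min_{V'\in\{\pm1\}^{n\times c}}\|V'U^T-c\Sigma\|_F^2 .
$$

For this update, the transfer set therefore need not grow with the database, the code length, or the number of labels.

## 4 LOWER BOUNDS

We now allow an algorithm to choose entries adaptively and to use unlimited computation. A row counts as read if any of its entries is read.

**Theorem 4.1.** *Fix $c,t\ge1$, $m$, $\lambda\ge0$, $0<\varepsilon\le1/2000$, and $0<\delta\le1/16$. Let $n$ be sufficiently large in terms of these parameters. Suppose that a randomized algorithm returns $W$ with $J_2(W)\le(1+\varepsilon)J^*$, with probability at least $1-\delta$, on every instance with these parameters. Then, in the worst case, it reads*

*(a) $\Omega(\varepsilon^{-2}\log(1/\delta))$ rows, and*

*(b) $\Omega((c+t)\varepsilon^{-2})$ entries.*

*The implied constants are absolute.*

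The proof is in Appendix C. Part (a) matches Theorem 3.3. Since a row has $c+t$ entries, part (b) matches it for fixed $\delta$.

## 5 CONCLUSIONS

We have replaced the guarantee in Equation (2) by a factor $1+\varepsilon$, attained with high probability at a cost independent of the database size. For small $\varepsilon,\delta$ and large databases, the number of sampled rows is optimal up to a constant factor. The results concern one code update, and do not address the convergence of alternating training or retrieval accuracy. Our constants are large and have not been optimized, so we make no claim of a speedup on current benchmarks.

## APPENDIX

## A PROOF OF THEOREM 3.1

### A.1 Two Inequalities

Consider one code, and let $x$ be the corresponding random point of $[0,1]^c$ in Equation (3). We write $\mathbb E_\pi$ for the average over $x$, $\mathbb E_I$ for the sample average, and $\mathbb E$ for expectation over the sample.

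Reflecting a coordinate of both $x$ and $z$ preserves distances. We may therefore assume that $\mathbb E_\pi x_l\le1/2$ for every $l$. Identify a code with its support $A\subseteq\{1,\dots,c\}$, so that the majority vote is $\emptyset$. Define

$$
|x|=\sum_lx_l,\qquad g_A=\sum_{l\in A}(1-2x_l),\qquad d_A=\|x-\mathbf 1_A\|_1=|x|+g_A.
$$

Let $F(A)=\mathbb E_\pi d_A^2$, let $A^*$ be any minimizer, and put

$$
\rho^2=F(A^*),\qquad M=\mathbb E_\pi|x|,\qquad R^2=\mathbb E_\pi|x|^2=F(\emptyset).
$$

For $k=|A|$, the triangle inequality gives

$$
(|x|-k)^2\le d_A^2\le(|x|+k)^2. \tag{7}
$$

The first lemma recovers the factor 2 of [6] in a form that allows fractional entries.

**Lemma A.1.** *We have $M\le\rho$ and $\operatorname{Var}_\pi|x|\le\rho^2$. Hence $R^2\le2\rho^2$. Moreover, $|A^*|\le2M$.*

*Proof.* Since $\mathbb E_\pi g_{A^*}\ge0$, we have $M\le\mathbb E_\pi d_{A^*}\le\rho$. For $k=|A^*|$, Equation (7) gives

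$$
R^2\ge\rho^2\ge\mathbb E_\pi(|x|-k)^2=R^2-2kM+k^2\ge R^2-M^2 .
$$

This proves the variance bound and $k\le2M$. ∎

**Lemma A.2 (Deletion inequality).** *Let $K\ge0$ and $\omega_l=\mathbb E_\pi[(|x|+K)x_l]$. Then $\sum_l\omega_l=R^2+KM$. If $|A|=k\le K$ and $L\subseteq A$, then*

$$
F(A)-F(A\setminus L)\ge\sum_{l\in L}(k-4\omega_l). \tag{8}
$$

*Proof.* The first statement follows by summing over $l$. Put $H=A\setminus L$ and

$$
D=d_A+d_H=2\sum_{l\notin A}x_l+2\sum_{l\in H}(1-x_l)+|L|.
$$

Then $\mathbb E_\pi D\ge|H|+|L|=k$ and $D\le2(|x|+K)$. Since $d_A-d_H=g_L$,

$$
F(A)-F(H)=\mathbb E_\pi[Dg_L]=\sum_{l\in L}\big(\mathbb E_\pi D-2\mathbb E_\pi[Dx_l]\big)\ge\sum_{l\in L}(k-4\omega_l).\qquad∎
$$

### A.2 Reduction to One Code

Define

$$
F_I(A)=\mathbb E_Id_A^2,\qquad e(A)=F(A)-\rho^2,\qquad \xi(A)=(\mathbb E_\pi-\mathbb E_I)(d_A^2-|x|^2).
$$

We will prove

$$
\mathbb E\max_A\big\{\xi(A)-\tfrac12e(A)\big\}\le\frac{420\rho^2}{\sqrt s}. \tag{9}
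$$

To see that this suffices, observe that

$$
e(A)-2[F_I(A)-F_I(A^*)]=2\xi(A)-e(A)-2\xi(A^*)
$$

and that $\mathbb E\,\xi(A^*)=0$. The maximum in Equation (5) separates over the $t$ codes. Multiplying Equation (9) by $8N$ and summing over the codes therefore proves Equation (5). No independence between codes is needed. Equation (6) follows because $J_I(W_I)-J_I(W^*)\le\eta J_I(W^*)$ and $\mathbb EJ_I(W^*)=J^*$.

If $\rho=0$, then $x=0$ almost surely and $\xi=0$, so Equation (9) holds. Assume that $\rho>0$, and set

$$
K=8\rho,\qquad T=\rho\sqrt s,\qquad \kappa=\rho^2/\sqrt s,\qquad M_I=\mathbb E_I|x|.
$$

By Lemma A.1, $\mathbb E(M_I-M)^2\le\rho^2/s$. We will bound the maximum in Equation (9) by a sum of six nonnegative random variables $X_1,\dots,X_6$ that do not depend on $A$.

### A.3 Codes Far from the Majority Vote

Suppose that $k=|A|>K$, so that $M\le k/8$. Using $e(A)\ge F(A)-F(\emptyset)$ and Equation (7), we obtain

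$$
\begin{aligned}
\xi(A)-\tfrac12e(A)&\le\tfrac12[F(A)-F(\emptyset)]-[F_I(A)-F_I(\emptyset)]\\
&\le-\tfrac12k^2+3kM+2k(M_I-M)\\
&\le-\tfrac18k^2+2k(M_I-M)\\
&\le8(M_I-M)^2=:X_1.
\end{aligned}
$$

Here $\mathbb EX_1\le8\kappa$.

### A.4 Codes Near the Majority Vote

Suppose that $1\le k=|A|\le K$. The empty set needs no treatment, since $\xi(\emptyset)=0$. Put

$$
y=\min\{|x|,T\},\qquad Z_l=(\mathbb E_I-\mathbb E_\pi)[yx_l].
$$

We have $d_A^2-|x|^2=2k|x|+g_A^2-4|x|\sum_{l\in A}x_l$. Substituting $|x|=y+(|x|-T)_+$ in the last term gives

$$
\xi(A)\le X_2+X_3+X_4+4\sum_{l\in A}Z_l, \tag{10}
$$

where

$$
X_2=2K(M-M_I)_+,\qquad X_3=4K\,\mathbb E_I(|x|-T)_+,\qquad X_4=\max_{|A'|\le K}(\mathbb E_\pi-\mathbb E_I)g_{A'}^2.
$$

**The first three terms.** Since $M-M_I$ is centered, $\mathbb EX_2=K\,\mathbb E|M-M_I|\le8\kappa$. The inequality $(a-T)_+\le a^2/(4T)$ gives $\mathbb EX_3\le KR^2/T\le16\kappa$.

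For $X_4$, we use symmetrization and contraction [14, Lemmas 26.2 and 26.9]. For a finite class of functions $g$ and a function $\varphi$ that is $\Lambda$-Lipschitz on an interval containing their values, these state that

$$
\mathbb E\max_g(\mathbb E_\pi-\mathbb E_I)\varphi(g)\le2\Lambda\,\mathbb E\max_g\frac1s\sum_{i=1}^sr_ig(x^{(i)}).
$$

Here $x^{(i)}$ are the sample points and $r_i$ are independent uniform signs. As $|g_{A'}|\le K$, we may take $\varphi(a)=a^2$ and $\Lambda=2K$. By Cauchy–Schwarz,

$$
\frac1s\sum_ir_ig_{A'}(x^{(i)})\le K\Big(\frac1s\sum_ir_i\Big)_++2\sqrt K\,\Big\|\frac1s\sum_ir_ix^{(i)}\Big\|_2 .
$$

The last norm has second moment $\mathbb E_\pi\|x\|_2^2/s\le M/s$. Hence

$$
\mathbb EX_4\le\frac{4K(K/2+2\sqrt{KM})}{\sqrt s}\le32(4+2\sqrt8)\kappa\le310\kappa .
$$

It remains to control the sum in Equation (10). Let $\sigma_l^2=\operatorname{Var}_\pi(yx_l)$. Since $y^2\le T|x|$,

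$$
\sigma_l^2\le R^2\le2\rho^2,\qquad \sum_l\sigma_l^2\le\mathbb E_\pi[y^2|x|]\le TR^2\le2\rho^3\sqrt s. \tag{11}
$$

The weights of Lemma A.2 have sum at most $10\rho^2$. Split $A$ into the heavy bits $H=\{l\in A:\omega_l\ge k/8\}$ and the light bits $L=A\setminus H$.

**Heavy bits.** We have $\sum_{l\in H}1/\omega_l\le8$, whatever the value of $k$. By Cauchy–Schwarz,

$$
4\sum_{l\in H}Z_l\le4\Big(8\sum_{l=1}^c\omega_lZ_l^2\Big)^{1/2}=:X_5 .
$$

Since $\mathbb EZ_l^2=\sigma_l^2/s\le2\rho^2/s$, Jensen's inequality gives $\mathbb EX_5\le4\sqrt{160}\,\kappa\le51\kappa$.

**Light bits.** Lemma A.2 gives

$$
e(A)\ge F(A)-F(H)\ge\tfrac12k|L|\ge\tfrac12|L|^2.
$$

With $Z=(Z_1,\dots,Z_c)$, Hölder's inequality now yields

$$
4\sum_{l\in L}Z_l-\tfrac12e(A)\le4|L|^{3/4}\|Z\|_4-\tfrac14|L|^2\le8\|Z\|_4^{8/5}=:X_6 .
$$

For the last step, the maximum of $4a^{3/4}b-a^2/4$ over $a\ge0$ occurs at $a^{5/4}=6b$ and equals $\frac52\,6^{3/5}b^{8/5}\le8b^{8/5}$.

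Each $Z_l$ is an average of $s$ independent centered variables with variance $\sigma_l^2$ and absolute value at most $T$. Therefore,

$$
\mathbb EZ_l^4\le\frac{3\sigma_l^4}{s^2}+\frac{T^2\sigma_l^2}{s^3}\le\frac{7\rho^2\sigma_l^2}{s^2}.
$$

By Equation (11), $\mathbb E\|Z\|_4^4\le14\rho^5s^{-3/2}$. Jensen's inequality gives

$$
\mathbb EX_6\le8\cdot14^{2/5}\rho^2s^{-3/5}\le24\kappa .
$$

We have shown that $\xi(A)-e(A)/2\le X_1+\dots+X_6$ for all $A$ simultaneously. The expectation of the right side is at most $(8+8+16+310+51+24)\kappa=417\kappa$. This proves Equation (9) and the theorem. ∎

## B PROOFS OF PROPOSITION 3.2 AND THEOREM 3.3

### B.1 Proof of Proposition 3.2

Use the notation of Appendix A.1 for the given distribution. The reflections, $M$, and $R^2$ can be computed in $O(sc)$ time.

**Case 1: $R<8/\eta$.** Apply Lemma A.2 with $K=2M$, so that $\sum_l\omega_l\le3R^2$. By Lemma A.1, a minimizer has size $k\le K$. Each of its elements satisfies $\omega_l\ge k/4$, since otherwise deleting that element would decrease $F$.

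For $k\ge1$, at most $12R^2/k$ coordinates satisfy this condition. For every $1\le k\le K$ we enumerate all $k$-subsets of these coordinates, and we also include $\emptyset$. The number of candidates is at most

$$
1+\sum_{k\ge1}\frac{(12R^2/k)^k}{k!}\le\sum_{k\ge0}\Big(\frac{(\sqrt{12}R)^k}{k!}\Big)^2\le e^{7R}.
$$

Once the values $|x|$ are stored, a candidate of size $k$ is evaluated in $O(s(k+1))$ time. We thus find an exact minimizer within the stated time.

**Case 2: $R\ge8/\eta$.** Consider the convex function

$$
f(z)=\mathbb E_\pi\big(|x|+\langle z,\mathbf 1-2x\rangle\big)^2\quad\text{on}\quad\mathcal C=\{z\in[0,1]^c:|z|\le\lfloor2M\rfloor\}.
$$

We have $f(\mathbf 1_A)=F(A)$, so $\min_{\mathcal C}f\le\rho^2$ by Lemma A.1. Start from $z^0=0$. In iteration $p\ge0$, choose $u^p\in\mathcal C$ minimizing $\langle\nabla f(z^p),u\rangle$, and set

$$
z^{p+1}=z^p+\gamma_p(u^p-z^p),\qquad\gamma_p=2/(p+2).
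$$

Finding $u^p$ amounts to selecting at most $\lfloor2M\rfloor$ most negative gradient entries. An iteration therefore costs $O(sc)$.

Let $h_p=f(z^p)-\min_{\mathcal C}f$. Expanding the square, and using convexity and $\|u^p-z^p\|_1\le4\rho$, gives

$$
h_{p+1}\le(1-\gamma_p)h_p+16\rho^2\gamma_p^2 .
$$

By induction, $h_p\le64\rho^2/(p+2)$ for $p\ge1$. After $\lceil128/\eta\rceil$ iterations, we have a point $z\in\mathcal C$ with $f(z)\le(1+\eta/2)\rho^2$.

If each $l$ is put into $A$ independently with probability $z_l$, the expected value of $F(A)$ is

$$
G(z)=f(z)+\sum_lz_l(1-z_l)\,\mathbb E_\pi(1-2x_l)^2\le f(z)+2R.
$$

Since $2R\le\eta R^2/4\le\eta\rho^2/2$, we get $G(z)\le(1+\eta)\rho^2$. The function $G$ is affine in each coordinate on $[0,1]^c$. We can therefore move the coordinates to 0 or 1, one at a time, without increasing $G$. Maintaining the $s$ inner products makes each move cost $O(s)$. At the final binary point, $G$ equals $F$. ∎

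### B.2 Proof of Theorem 3.3

By Equation (6) and the choice of $s$ and $\eta$, each candidate satisfies $\mathbb E[J_2(W_a)-J^*]\le\varepsilon J^*/4$. By Markov's inequality, it has loss at most $(1+\varepsilon/2)J^*$ with probability at least $1/2$. If $J^*=0$, this holds almost surely. Thus some candidate has such a loss with probability at least $1-2^{-q}\ge1-\delta/2$.

Now condition on the candidates. Consider two codes $z,z'$ for the same index $j$, and let $d,d'$ be their $\ell_1$ distances to $x_{ij}$. The triangle inequality gives

$$
|d^2-d'^2|\le\|z-z'\|_1(d+d'),\qquad\|z-z'\|_1\le\sqrt{F_j(z)}+\sqrt{F_j(z')}.
$$

Hence the $L^2(\pi)$ norm of $d^2-d'^2$ is at most $2(F_j(z)+F_j(z'))$.

Write $C_a=J_2(W_a)$. The variable $J_{I_h}(W_a)-J_{I_h}(W_b)$ has mean $C_a-C_b$. Summing the preceding bound over $j$ by Minkowski's inequality shows that its standard deviation is at most $2(C_a+C_b)/\sqrt{s'}$. By Chebyshev's inequality, its error exceeds $\eta(C_a+C_b)$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-q'/8}\le\delta/(2q^2)$. Therefore, with probability at least $1-\delta/2$,

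$$
|D_{ab}-(C_a-C_b)|\le\eta(C_a+C_b)\qquad\text{for all }a,b. \tag{12}
$$

Let $o$ index a candidate of least loss, and let $a$ index the output. For every $b$, Equation (12) gives $D_{ob}\le(1+\eta)C_o-(1-\eta)C_b\le2\eta C_o$. By the selection rule,

$$
(1-\eta)C_a-(1+\eta)C_o\le D_{ao}\le\max_bD_{ob}\le2\eta C_o .
$$

Thus, with probability at least $1-\delta$,

$$
C_a\le\frac{1+3\eta}{1-\eta}\,C_o\le\Big(1+\frac\varepsilon3\Big)\Big(1+\frac\varepsilon2\Big)J^*\le(1+\varepsilon)J^*.
$$

The algorithm reads at most $qs+q's'=O(\varepsilon^{-2}\log(2/\delta))$ rows. It calls Proposition 3.2 $qt$ times, and selection costs $O(qq's'tc+q^2q')$. This gives the stated running time. ∎

## C PROOF OF THEOREM 4.1

### C.1 Random Instances

Put $\beta=1000\varepsilon\le1/2$. Take $P=0$ and let $\widehat S$ be the all-ones matrix, so that the query term of $J_2$ is the constant $\lambda mtc^2$. Draw the database rows $(v,S_1,\dots,S_t)$ independently from a distribution indexed by a hidden sign array $\theta$. Define

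$$
\ell_\theta(W)=\frac1{tc^2}\sum_{j=1}^t\mathbb E_\theta(vw_j^T-cS_j)^2\le4,\qquad\ell_\theta^*=\min_W\ell_\theta(W).
$$

In each family below, $\ell_\theta^*>0$. There are finitely many pairs $(\theta,W)$, and $J_2(W)/(ntc^2)\to\ell_\theta(W)$ in probability as $n\to\infty$. So for large $n$ and every $\theta$, the output satisfies

$$
\ell_\theta(W)\le(1+2\varepsilon)\ell_\theta^*\le\ell_\theta^*+8\varepsilon \tag{13}
$$

with probability at least $1-2\delta$.

Let $\mathcal P_\theta$ be the law of the algorithm's random choices and the answers it receives. We use the following facts [15, Chapter 2]. The two error probabilities of a test between two distributions have sum at least $1-\mathrm{TV}$, and at least $\frac12e^{-\mathrm{KL}}$. Also, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Here TV is total variation distance and KL is relative entropy.

For two random signs with means $\mu,\mu'\in[-\frac12,\frac12]$ and $|\mu-\mu'|\le2\beta$, bounding KL by the $\chi^2$ divergence gives

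$$
\mathrm{KL}\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le6\beta^2. \tag{14}
$$

### C.2 Rows

Let $\theta\in\{\pm1\}$, and set all $S_j=1$. The first coordinate of $v$ has mean $\beta\theta$, and its other coordinates equal 1. Then

$$
c^2\ell_\theta(W)\ge2-\frac{2\beta\theta}{t}\sum_jw_{j1},\qquad c^2\ell_\theta^*=2(1-\beta).
$$

Since $(1+2\varepsilon)(1-\beta)<1$, Equation (13) forces $\theta\sum_jw_{j1}>0$. The algorithm thus determines $\theta$ with error probability at most $2\delta$ under either hypothesis.

If it reads at most $Q$ rows, the chain rule and Equation (14) give $\mathrm{KL}(\mathcal P_1\|\mathcal P_{-1})\le6\beta^2Q$. Hence $4\delta\ge\frac12e^{-6\beta^2Q}$. As $\delta\le1/16$,

$$
Q\ge\frac{\ln(1/(8\delta))}{6\beta^2}\ge\frac{\ln(1/\delta)}{24\beta^2}.
$$

This proves part (a).

### C.3 Entries

We use two families. In each, the output $W$ provides a guess for every coordinate of $\theta$. Let $\phi$ be the fraction of wrong guesses, averaged over any randomness used in guessing. We first show that

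$$
\ell_\theta(W)-\ell_\theta^*\ge\beta\phi/6. \tag{15}
$$

**Hidden signs in $V$.** Let $\theta\in\{\pm1\}^c$, and set all $S_j=1$. The coordinates $v_l$ are independent with means $\beta\theta_l$. Our guess for $\theta$ is a uniformly random row of $W$. With $\tau_j=\theta w_j^T/c$, we have

$$
\phi=\frac1t\sum_j\frac{1-\tau_j}2,\qquad\ell_\theta(W)=\frac1t\sum_j(1-\beta\tau_j)^2+\frac{1-\beta^2}{c}.
$$

Since $(1-\beta\tau_j)^2-(1-\beta)^2\ge\beta(1-\tau_j)$, the excess loss is at least $2\beta\phi$.

**Hidden signs in $\widetilde S$.** Define

$$
(k,\gamma)=\begin{cases}(c,\ \beta/4),&c\le2/\beta,\\ (\lfloor1/(2\beta)\rfloor,\ \beta),&c>2/\beta.\end{cases}
$$

In both cases, $1\le k\le c$ and $k\gamma\le1/2$. Divide the $c$ coordinates into $k$ blocks, each of size at least $c/(2k)$. On block $h$, all coordinates of $v$ equal $u_h$, where $u_1,\dots,u_k$ are independent uniform signs. Let $\theta\in\{\pm1\}^{t\times k}$. Given $u$, the signs $S_j$ are independent with means $\gamma\sum_h\theta_{jh}u_h\in[-\frac12,\frac12]$. The law of $V$ does not depend on $\theta$, and we reveal $V$ to the algorithm for free.

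Let $y_{jh}$ be the sum of the entries of $w_j$ in block $h$, divided by $c$. We guess $\theta_{jh}=\operatorname{sign}(y_{jh})$, breaking ties arbitrarily. Expanding the square gives

$$
\ell_\theta(W)=1-k\gamma^2+\frac1t\sum_{j,h}(y_{jh}-\gamma\theta_{jh})^2 .
$$

The summands can be minimized separately. If $c\le2/\beta$, then $y_{jh}=\pm1/c$, and a wrong guess raises its summand by $4\gamma/c=\beta/k$.

If $c>2/\beta$, the possible values of $y_{jh}$ form a symmetric grid with spacing $2/c<\beta$ and largest point at least $1/(2k)\ge\beta$. The minimum of the summand is then at most $\beta^2/4$, while a wrong guess makes it at least $\beta^2$. Since $k\ge1/(4\beta)$, the increase is at least $3\beta/(16k)\ge\beta/(6k)$. This proves Equation (15).

**Counting the entries read.** Let $g=c$ in the first family and $g=t$ in the second. Each coordinate of $\theta$ affects exactly one of $g$ columns, of $V$ or of $\widetilde S$ respectively. Each column is affected by the same number of coordinates.

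Choose $\theta$ uniformly, and obtain $\theta'$ by flipping a uniformly chosen coordinate. By Equations (13) and (15),

$$
\mathbb E\phi\le\frac{48\varepsilon}{\beta}+2\delta<\frac14 .
$$

The guess for the flipped coordinate is a test between $\mathcal P_\theta$ and $\mathcal P_{\theta'}$. Averaging the testing bound gives

$$
\mathbb E\,\mathrm{TV}(\mathcal P_\theta,\mathcal P_{\theta'})\ge1-2\mathbb E\phi>\tfrac12 .
$$

Suppose that the algorithm reads at most $Q$ entries. By the chain rule and Equation (14), $\mathrm{KL}(\mathcal P_\theta\|\mathcal P_{\theta'})$ is at most $6\beta^2$ times the expected number of entries read from the affected column under $\theta$. For each fixed $\theta$, that column is uniform among the $g$ columns. The average divergence is therefore at most $6\beta^2Q/g$. By Jensen's inequality,

$$
\tfrac12<\sqrt{3\beta^2Q/g},
$$

so $Q>g/(12\beta^2)$. The two families together give $Q>(c+t)/(24\beta^2)$, which proves part (b). ∎
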